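\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Inverse Reinforcement Learning with Persistent Private Information: Identification and Optimal Inference from Randomized Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in inverse reinforcement learning (IRL) and dynamic discrete choice (DDC) usually assumes that whatever the agent knows and the analyst does not is independent Gumbel noise with no bearing on the future. We determine what can be learned without this assumption when the data contain randomized, transitory prices. The targets are the effects of announced pricing rules and action bans on agents who anticipate them. We show that the agent's unobserved reservation prices define a pseudo-reward, and that the data identify exactly the law of these prices, jointly with the covariates, along each action sequence. With unrestricted private information, the identified set for the welfare effect of a finite-duration price schedule is an interval whose endpoints solve two Bellman equations. When covariates and reservation prices reveal the agent's state, two periods of data identify welfare and behavior under every permanent rule. For exogenous additive Markov shocks with a Lipschitz kernel, of unknown law and arbitrary persistence, sufficiently dispersed prices guarantee revelation. With $d+1$ actions and H\"older smoothness $\beta\ge d$, the minimax rate for welfare is $n^{-1/2}+n^{-4\beta/(4\beta+5d)}$. A second-order debiased estimator attains this rate and can be made semiparametrically efficient when $\beta>5d/4$.
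\end{abstract}

\section{Introduction}

A patient deciding whether to see a physician knows how ill she feels. A subscriber deciding whether to cancel knows how much he enjoys the service. Such information is hidden from the analyst, persists over time, and often predicts the observed state. It also determines how the agent would respond to an announced policy, such as a permanent fee or the removal of an option.

Maximum-entropy IRL and Gumbel-shock DDC models rule out information of this kind \citep{rust,hotz,ziebart}. In these models, \citet{source} show that the log behavior policy can replace the latent reward, and they develop efficient inference for counterfactual values with nonparametric rewards and transitions. What remains parametric is the model of private information. The shock distribution is known, and shocks carry no news about future shocks or states. If either restriction fails, the log behavior policy is in general no longer equivalent to the reward.

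Randomization is the usual substitute for a model of unobservables, and platforms can randomize prices or incentives in every period. Off-policy evaluation of such data does not, however, give the effect of an announced policy. It holds fixed the agent's response to today's price, and that response depends on the prices she expects tomorrow \citep{lucas,abbring}. We show that randomization and optimizing behavior together answer the question, with no model for the distribution of the shocks.

\subsection{Our contributions}

The central object is the vector of \emph{reservation prices}: the amounts that the agent would pay today to take each action in place of a reference action. It is never observed. It serves both as a pseudo-reward and as a proxy for the hidden state.

\begin{enumerate}
\item We characterize the information in a sequentially randomized price experiment under unrestricted private information. For deterministic price schedules of finite duration, including bans, we obtain the exact identified set for welfare (Theorem~\ref{thm:set}).

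\item Under a revelation condition, two periods of data identify welfare and the entire law of behavior under every permanent pricing rule (Theorem~\ref{thm:point}). No reward normalization is needed.

\item We prove revelation in four classes of models (Theorem~\ref{thm:reveal}). For serially correlated exogenous shocks, the experimenter can enforce it by design. In stopping problems, it allows the hidden state to drive the observed transitions.

\item We derive efficient influence functions and find the minimax rate for welfare, with matching bounds and no logarithmic gap (Theorems~\ref{thm:eif}--\ref{thm:lower}). Root-$n$ estimation is possible if and only if $\beta\ge5d/4$.
\end{enumerate}

These results require data that \citet{source} do not: randomized prices whose support covers the reservation prices. We retain their assumptions of a known discount factor and correct beliefs, and we take utility to be linear in money.

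Section~\ref{sec:setup} gives the model and Section~\ref{sec:id} the identification results. Sections~\ref{sec:debias} and~\ref{sec:est} treat inference. Proofs are in the appendix.

\subsection{Related work}

\noindent\textbf{Dynamic discrete choice models.}
\citet{kalouptsidi} characterize the counterfactuals that are identified when the shock law is known. The closest identification result is that of \citet{aguirregabiria}, who uses an observed additive payoff component to identify counterfactuals in binary models with an unknown shock law. Like \citet{noretstang}, he maintains that shocks carry no information about the future. Serially correlated shocks have been treated parametrically \citep{pakes,norets}. \citet{kasahara} and \citet{hushum} identify latent-state models from longer panels under rank or completeness conditions, and \citet{berry} use instruments to obtain set identification. \citet{navarro} and \citet{han} identify dynamic treatment effects with dependent unobservables, using factor structure and rank similarity, respectively. To our knowledge, earlier work gives neither two-period identification of reoptimized counterfactuals with nonparametric persistent shocks nor optimal rates for them.

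\noindent\textbf{Inverse reinforcement learning and off-policy evaluation.}
Our pseudo-reward is a potential-based shaping of the reward \citep{ng}, and it extends the pseudo-reward of \citet{source}. Efficient off-policy evaluation \citep{kallus} takes the environment to be invariant to the policy. \citet{mckay} account for anticipation in linear macroeconomic models using news shocks at many horizons. \citet{wu} study demand gradients in switchback experiments with buyers who can wait. Our experiment contains no news about future prices, and our policy changes need not be small.

\noindent\textbf{Tools.}
Recovering a latent index by differentiating in an additive instrument underlies special regressors and marginal treatment effects \citep{lewbel,vytlacil,lee}. We apply this idea along trajectories. Our bounds are in the spirit of counterfactuals with latent information \citep{bergemann} and information relaxation \citep{brown}, and they use the coupling of \citet{lai}. The estimator builds on second-order influence functions \citep{bickel,robins}. Its exponent has the form known for quadratic functionals in deconvolution \citep{butucea}.

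\section{Problem setup}\label{sec:setup}

\subsection{Behavioral model}

The action set is $\cA=\{0,\dots,d\}$ with $d\ge1$, and the discount factor $\gamma\in(0,1)$ is known. The agent observes a state $\Theta_t$ in a standard Borel space, with reward $r(\theta,a)$ and transition kernel $k(\cdot\mid\theta,a)$. Write $KV(\theta,a):=\int V\,dk(\cdot\mid\theta,a)$. The analyst observes only a covariate $X_t=x(\Theta_t)$ in a standard Borel space $\cX$, and knows neither $r$, $k$, nor the state space. Since $\Theta_t$ may record time, history and beliefs, the Markov formulation does not restrict the agent's information.

\begin{enumerate}[label=\textbf{(A\arabic*)},ref=A\arabic*,series=ass]
\item\label{A1} (\textit{Integrability}) There are a measurable $w\ge1$ and $\lambda<1$ with $|r|\le w$, $\gamma Kw\le\lambda w$ and $Ew(\Theta_0)<\infty$.
\end{enumerate}

A \emph{pricing rule} $G(\cdot\mid x)$ is a law for a price vector $z\in\R\times(-\infty,\infty]^d$ whose finite coordinates have first absolute moments bounded uniformly in $x$. An infinite price is a ban. In each period, $Z_t$ is drawn afresh from $G(\cdot\mid X_t)$. The agent sees it, chooses $A_t$, and receives $r(\Theta_t,A_t)-Z_{t,A_t}$. Prices affect the next state only through the action. Define
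\[
\Phi^G_x(q):=\int\max_{a\in\cA}(q_a-z_a)\,G(dz\mid x),\qquad
\cB^GV(\theta):=\Phi^G_{x(\theta)}\{r(\theta,\cdot)+\gamma KV(\theta,\cdot)\}.
\]
The map $\Phi^G_x$ is convex and monotone, and it commutes with the addition of constants. Hence $\cB^G$ is a contraction in the norm $\sup|V|/w$. Let $V^G$ be its fixed point and $Q^G:=r+\gamma KV^G$. An agent who knows that $G$ is in force maximizes $Q^G(\Theta_t,a)-Z_{t,a}$, breaking ties toward the smallest action.

\subsection{Observed data and counterfactual targets}

The data come from agents who face a known logging rule $F$ and expect it to continue.

\begin{enumerate}[label=\textbf{(A\arabic*)},ref=A\arabic*,resume=ass]
\item\label{A2} (\textit{Randomized prices}) Under $F(\cdot\mid x)$, action $0$ is free and $(z_1,\dots,z_d)$ has a positive density $f(\cdot\mid x)$ on $\R^d$.
\end{enumerate}

We impose \ref{A1} and \ref{A2} throughout. We observe $n$ independent trajectories $O=(O_0,\dots,O_{T-1})$, where $O_t=(X_t,Z_t,A_t)$.

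In the counterfactual, a rule $G$ is announced at time $0$ in place of $F$. Its welfare effect, and the resulting discounted total of a known bounded outcome $y$, are
\[
\psi:=E\{V^G(\Theta_0)-V^F(\Theta_0)\},\qquad
\mu:=E^G\sum_{t\ge0}\gamma^ty(X_t,A_t).
\]
If $G$ is announced for $T$ periods, after which $F$ resumes, the welfare effect is
\[
\psi_T:=E\{(\cB^G)^TV^F(\Theta_0)-V^F(\Theta_0)\}.
\]

\section{Identification}\label{sec:id}

\subsection{A pseudo-reward without a noise model}

Define the reservation prices $U_a(\theta):=Q^F(\theta,a)-Q^F(\theta,0)$ and the \emph{revealed state} $S(\theta):=(x(\theta),U(\theta))$. We regard $u$ as a point of $\R^d$, with the convention $u_0=0$, and write $S_t=(X_t,U_t)=S(\Theta_t)$. For $s=(x,u)$, the pseudo-reward is the known function
\[
\bar r(s,a):=u_a-\Phi^F_x(u).
\]
If $\Theta_t=X_t$ and prices are differences of standard Gumbel variables, then $\Phi_x^F$ is log-sum-exp and $\bar r$ is the log behavior policy.

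\begin{lemma}[Pseudo-reward]\label{lem:shape}
For every rule $G$ and every $W$ with $\sup|W|/w<\infty$,
\begin{equation}\label{eq:shape}
\cB^G(V^F+W)(\theta)-V^F(\theta)=\Phi^G_{x(\theta)}\{\bar r(S(\theta),\cdot)+\gamma KW(\theta,\cdot)\}.
\end{equation}
Under $G$, the agent maximizes $U_a-Z_a+\gamma K(V^G-V^F)(\cdot,a)$. Conversely, if $r(\theta,a)=\bar r((x(\theta),u(\theta)),a)$ for some measurable $u$, then $V^F=0$ and $U=u$.
\end{lemma}

The term $\gamma K(V^G-V^F)$ is the effect of anticipation, which standard off-policy evaluation omits.

We next recover the law of $U_t$. Let $e_1,\dots,e_d$ be the unit vectors of $\R^d$ and $e_0:=-(e_1+\dots+e_d)$. A \emph{test function} $\varphi(x,u)$ vanishes for $u$ outside a compact set and has bounded weak derivatives in $u$ of orders $0,\dots,d$. Define
\[
D_a:=\prod_{j\in\cA\setminus\{a\}}(-\partial_{e_j}),\qquad
\Lambda_a[\varphi](O_t):=1\{A_t=a\}\,\frac{D_a\varphi(X_t,Z_t)}{f(Z_t\mid X_t)}.
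\]
For $v=(a_0,\dots,a_{t-1})$, let $\cL_v$ be the law of $(S_0,\dots,S_t)$ when the actions $v$ are imposed.

\begin{lemma}[Inversion]\label{lem:invert}
For $t<T$, actions $a_0,\dots,a_t$ and test functions $\varphi_0,\dots,\varphi_t$,
\begin{equation}\label{eq:invert}
E\prod_{i=0}^t\Lambda_{a_i}[\varphi_i](O_i)=\int\prod_{i=0}^t\varphi_i(s_i)\,d\cL_{(a_0,\dots,a_{t-1})}.
\end{equation}
Two models give the same law of $O$ if and only if they have the same $\cL_v$ for all $|v|<T$.
\end{lemma}

\subsection{Partial identification under unrestricted information}

The laws $\cL_v$ do not say how early the agent learns her future reservation prices. We now compute the resulting ambiguity.

Let $h=(s_0,a_0,\dots,s_t)$ be a revealed history. Let $E[\,\cdot\mid h,a]$ integrate the next history $h'$ under the identified law with action $a$ imposed. Starting from $\underline W_T=0$, set
\begin{equation}\label{eq:lower}
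\underline W_t(h):=\Phi^G_{x_t}\bigl\{\bar r(s_t,\cdot)+\gamma E[\underline W_{t+1}(h')\mid h,\cdot\,]\bigr\},
\qquad \underline\psi:=E\underline W_0(S_0).
\end{equation}
If $G$ charges deterministic prices $z(x)$, put $c(s,a):=\bar r(s,a)-z_a(x)$. Starting from $N_T(h,\tau)=1\{\tau<0\}$, define the survival functions
\begin{equation}\label{eq:upper}
N_t(h,\tau):=\min\Bigl\{1,\ \sum_{a:\,z_a(x_t)<\infty}E\Bigl[N_{t+1}\Bigl(h',\frac{\tau-c(s_t,a)}\gamma\Bigr)\Bigm|h,a\Bigr]\Bigr\}.
\end{equation}
Let $\overline\psi$ be the mean of the distribution with survival function $\tau\mapsto EN_0(S_0,\tau)$.

\begin{theorem}[Identified set]\label{thm:set}
Fix the law of $O$, and consider all models that generate it. For every rule $G$, the smallest possible value of $\psi_T$ is $\underline\psi$. If $G$ is deterministic, the set of possible values is exactly $[\underline\psi,\overline\psi]$.
\end{theorem}

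At the lower endpoint, the agent knows only her revealed history. At the upper endpoint, she knows the future along every action sequence, and the good outcomes of different sequences overlap as little as possible.

\begin{example}[Width of the identified set]
Let $d=1$ and $T=2$, with no covariate and zero target prices. Suppose that the reservation price is zero in period $0$, and that its value $U'$ in period $1$ has the same law after either action. With $\xi=\max(U',0)-\Phi^F(U')$, the width is $\overline\psi-\underline\psi=\gamma E|\xi-\operatorname{median}(\xi)|$.
\end{example}

\subsection{Point identification under revelation}

Point identification thus needs a restriction on information. The following one concerns only the logging rule, so it serves all targets at once.

\begin{enumerate}[label=\textbf{(A\arabic*)},ref=A\arabic*,resume=ass]
\item\label{A3} (\textit{Revelation}) There are kernels $\bar k_a$ such that $S(\Theta')$ has law $\bar k_a(\cdot\mid S(\theta))$ when $\Theta'\sim k(\cdot\mid\theta,a)$.
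\end{enumerate}

This holds whenever $S$ is injective. Let $\rho$ be the law of $S_0$.

\begin{theorem}[Two periods identify permanent policies]\label{thm:point}
Suppose that \ref{A3} holds and that $\rho\bar k_a\ll\rho$ for every $a$. Then the law of $(O_0,O_1)$ identifies, for every rule $G$, the welfare effect $\psi$ and the law of $(X_t,Z_t,A_t)_{t\ge0}$ under $G$.

If also $\sum_a\nu(a\mid x(\theta))r(\theta,a)=g(x(\theta))$ for a known policy $\nu$ and a known bounded $g$, then $r$ is a function of $(S,a)$, and this function is identified.
\end{theorem}

The coverage condition $\rho\bar k_a\ll\rho$ is automatic in a stationary population, because every action has positive probability in every state. The normalization in the last statement is that of \citet{source}.

\begin{theorem}[Sufficient conditions for revelation]\label{thm:reveal}
Assumption~\ref{A3} holds in each of the following cases.
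\begin{enumerate}[label=(\alph*)]
\item \emph{Conditional independence.} The kernel $k(\cdot\mid\theta,a)$ depends on $\theta$ only through $x(\theta)$.

\item \emph{Finitely many states.} The state space is finite and $r$ lies outside a Lebesgue-null set.

\item \emph{Monotone stopping.} Here $d=1$, and action $0$ pays zero and leads to an observed absorbing state. The other states are $\theta=(x,\epsilon)\in\R^j\times\R$, and $F$ is the same at all of them. The kernel $k(\cdot\mid\theta,1)$ stays among these states and is stochastically nondecreasing. The reward $r(\theta,1)$ is nondecreasing in $\theta$ and strictly increasing in $\epsilon$.

\item \emph{Serially correlated shocks.} Here $\theta=(x,\epsilon)$ with $\epsilon$ in a Borel subset of $\R^d$, $\epsilon_0=0$, and
\[
r(\theta,a)=r_0(x,a)+\epsilon_a,\quad |r_0|\le R,\qquad
k(d\theta'\mid\theta,a)=k^X(dx'\mid x,a)\,k^\epsilon(d\epsilon'\mid\epsilon).
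\]
In the maximum norm, $k^\epsilon$ maps $1$-Lipschitz functions to $\varrho$-Lipschitz functions, where $\gamma\varrho<1$. The density $f$ does not depend on $x$, and
\begin{equation}\label{eq:dispersed}
\int|f(z+h)-f(z)|\,dz\le(1-\gamma\varrho)^2\quad\text{whenever }\|h\|_\infty\le\frac{4R}{1-\gamma}.
\end{equation}
\end{enumerate}
\end{theorem}

Every density satisfies \eqref{eq:dispersed} after sufficient dilation. Case (d) includes autoregressions $\epsilon'=\varrho\epsilon+\text{innovation}$ with any integrable innovation law and any $\varrho\in[0,1]$. In particular, it includes random walks and permanent tastes. For all of these models, the experimenter can secure point identification knowing only $\gamma$ and a bound $R$.

\section{Debiased inference with a latent state}\label{sec:debias}

\subsection{Statistical objective}

From now on, \ref{A3} holds, $T=2$, $\cX$ is finite, and $S$ takes values in $\cS=\cX\times[0,1]^d$. We assume that $f$ is continuous and that $\Phi^F_x$ and $\Phi^G_x$ are infinitely differentiable. For example, $G$ may draw nondegenerate Gaussian prices with arbitrary means and ban any subset of $\{1,\dots,d\}$.

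Integrals, $\ip\cdot\cdot$ and $\|\cdot\|_2$ refer to counting measure times Lebesgue measure. Let $\|\cdot\|_{C^\beta}$ be the H\"older norm, where $C^\beta=W^{\beta,\infty}$ for integer $\beta$. The parameter is the collection of densities $p_a(s,s')=\rho(s)\bar k_a(s'\mid s)$. For $\beta\ge d$ and $B>|\cX|$, the model is
\[
\cP:=\bigl\{p:\ \rho\ge1/B,\ \|p_a\|_{C^\beta}\le B\text{ for all }a\bigr\}.
\]
By Lemma~\ref{lem:shape}, each $p\in\cP$ is generated by an agent with $\Theta=S$ and $r=\bar r$. The law $P_p$ of $O$ is linear in $p$. We call $p$ \emph{interior} if both constraints are strict and every $p_a$ is positive.

Let $q=(q^W_a,q^Y_a)_{a\in\cA}$ collect the continuation values of welfare and of the outcome. Define
\begin{align*}
\omega^W(s,q)&:=\Phi_x^G(u+\gamma q^W)-\Phi^F_x(u),\\
\omega^Y(s,q)&:=\sum_a\partial_a\Phi^G_x(u+\gamma q^W)\{y(x,a)+\gamma q_a^Y\}.
\end{align*}
Each coordinate $j$ of $q$ comes with an action $a_j$ and a map $\omega_j\in\{\omega^W,\omega^Y\}$. Write $\omega(q)$ for $s\mapsto(\omega_j(s,q(s)))_j$, and set $(\bar Kg)_j:=\int g_j\,d\bar k_{a_j}$. The gradient of $\Phi^G_x$ is the vector of choice probabilities. By Lemma~\ref{lem:shape}, both targets therefore take the form
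\[
\Psi(p)=\int\rho\,\omega_*(q_p),\qquad q_p=\bar K\omega(q_p),
\]
with $\omega_*=\omega^W$ for $\psi$ and $\omega_*=\omega^Y$ for $\mu$.

\subsection{Efficient influence function}

Fix a linear extension of functions on $[0,1]^d$ to functions supported in $[-1,2]^d$ that is bounded in both $C^d$ and the Sobolev space $H^d$ \citep[Chapter VI]{stein}. We apply $\Lambda_a$ through this extension. For nuisance functions $\eta=(q,\alpha)\in C^d$, define the observable score
\[
\ell_\eta(O):=\Lambda_0[\omega_*(q)-\alpha\cdot q](O_0)+\sum_j\Lambda_{a_j}[\alpha_j](O_0)\,\Lambda_0[\omega_j(q)](O_1).
\]
By Lemma~\ref{lem:invert}, its mean is the Lagrangian of the Bellman equation,
\[
L_p(\eta):=E_p\ell_\eta=\int\rho\,\omega_*(q)+\ip{\rho\alpha}{\bar K\omega(q)-q}.
\]
Let $P_*$ be the law of $O$ when all $p_a$ are uniform. Let $\cN$ be the set of $\zeta\in L^2(P_*)$ with $E_p\zeta=0$ for all $p\in\cP$. This is a closed linear space, and it is known to the analyst.

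\begin{theorem}[von Mises expansion and efficient influence function]\label{thm:eif}
The functional $L_p$ has a unique bounded stationary point $\eta_p=(q_p,\alpha_p)$. Uniformly over $p\in\cP$ and over $\eta$ in a bounded subset of $L^\infty$,
\begin{equation}\label{eq:vm}
|L_p(\eta)-\Psi(p)|\lesssim\|q-q_p\|_2\,\{\|q-q_p\|_2+\|\alpha-\alpha_p\|_2\}.
\end{equation}
At an interior $p$, the parameter $\Psi$ is pathwise differentiable along the submodels $p+t(p'-p)$, $p'\in\cP$. Its efficient influence function is $\chi_p=\ell_{\eta_p}-\Psi(p)-\zeta_p$, where $\zeta_p$ is the $L^2(P_p)$-projection of $\ell_{\eta_p}$ onto $\cN$.
\end{theorem}

\section{Debiased estimation and inference}\label{sec:est}

\subsection{General form of the estimator}

The nuisances are functions of a variable that is never observed, so estimating them is an inverse problem. To reach the optimal rate, we also estimate the second-order term in \eqref{eq:vm}.

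Let $J_p$ be the Hessian of $L_p$ at $\eta_p$. Let $\cV_m$ be the space of tensor-product splines on $\cS$ of degree $\lceil\beta\rceil$ with simple uniform knots of spacing $1/m$, used coordinatewise for vector functions. Let $\Pi_m$ be the orthogonal projection onto $\cV_m$. Define the gradient score $g_{\eta,m}(O)\in\cV_m$ by
\[
\ip{g_{\eta,m}(O)}{h}=\frac{d}{dt}\ell_{\eta+th}(O)\Big|_{t=0},\qquad h\in\cV_m,
\]
so that $E_pg_{\eta,m}=\Pi_m\nabla L_p(\eta)$.

Split the sample into two folds of size $\lceil n/\log n\rceil$ and a third fold holding the remaining $n_3$ trajectories. Write $\mathbb P_1,\mathbb P_2,\mathbb P_3$ for their empirical means. Take $m_1\asymp n^{1/(8d)}$, $m_2\asymp n^{1/(5d)}$ and $m\asymp n^{2/(4\beta+5d)}$.

\begin{enumerate}
\item Define $\tilde p_a\in\cV_{m_1}\otimes\cV_{m_1}$ by $\ip{\tilde p_a}{\varphi\otimes\varphi'}=\mathbb P_1\{\Lambda_a[\varphi](O_0)\Lambda_0[\varphi'](O_1)\}$ for $\varphi,\varphi'\in\cV_{m_1}$. Let $\hat p$ be a nearest point of $\cP$ in the supremum norm. Set $\tilde\eta=\eta_{\hat p}$ and $\hat J=J_{\hat p}$.

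\item Let $\hat\eta$ be a point nearest to $\tilde\eta-\hat J^{-1}\mathbb P_2g_{\tilde\eta,m_2}$, in the supremum norm, in the $C^\beta$-ball of radius $\sup_{p\in\cP}\|\eta_p\|_{C^\beta}$.

\item With the sum taken over the third fold, compute
\[
\hat\Psi:=\mathbb P_3\ell_{\hat\eta}-\frac1{2n_3(n_3-1)}\sum_{i\ne i'}\ip{g_{\hat\eta,m}(O^i)}{\hat J^{-1}g_{\hat\eta,m}(O^{i'})}.
\]
Truncate it to a fixed bounded interval containing the range of $\Psi$ in its interior.
\end{enumerate}

Lemma~\ref{lem:reg} shows that the radius is finite and that $\hat J$ is invertible.

For efficiency, fix a dense sequence $\zeta_1,\zeta_2,\dots$ in $\cN$. Let $\hat\zeta$ minimize the first-fold variance of $\ell_{\hat\eta}-\zeta_j$ over $j\le j_n$, where $j_n\to\infty$ sufficiently slowly. Set $\hat\Psi_{\rm eff}:=\hat\Psi-\mathbb P_3\hat\zeta$.

\subsection{Asymptotic theory and optimality}

\begin{theorem}[Rate and efficiency]\label{thm:upper}
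For either target and every $\beta\ge d$,
\[
\sup_{p\in\cP}E_p|\hat\Psi-\Psi(p)|\lesssim n^{-1/2}+n^{-4\beta/(4\beta+5d)}.
\]
If $\beta>5d/4$ and $p$ is interior, then
\[
\hat\Psi_{\rm eff}-\Psi(p)=\frac1n\sum_{i=1}^n\chi_p(O^i)+o_P(n^{-1/2}),
\]
and the third-fold variance of $\ell_{\hat\eta}-\hat\zeta$ is consistent for $E_p\chi_p^2$.
\end{theorem}

Wald intervals are therefore asymptotically valid when $\beta>5d/4$ and $\chi_p\ne0$. The theorem assumes no rates for the nuisance estimators. The next result shows that its rate cannot be improved. Write $\pi^G_0(u):=\partial_0\Phi^G(u)$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\cX$ be a single point. Suppose that neither $\Phi^G-\Phi^F$ nor $\pi_0^G$ is constant on $[0,1]^d$. For every $\beta>0$, with $\cP$ defined as above,
\[
\inf_{\hat\psi}\sup_{p\in\cP}E_p|\hat\psi-\psi(p)|\gtrsim n^{-1/2}+n^{-4\beta/(4\beta+5d)}.
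\]
\end{theorem}

The two conditions say that the gain from the reform varies across agents, and that choices under the reform respond to reservation prices.

\section{Conclusion}

Randomized transitory prices can replace the noise model in IRL and DDC. They identify a decision process whose states are reservation prices and whose reward is known. Counterfactuals are point identified when that process captures what the agent knows about her future. Otherwise the process yields sharp welfare bounds.

Our rate theory covers finite covariates, a known range of reservation prices, and smooth target rules. Optimal rates for deterministic prices, for continuous covariates and for $\beta<d$ remain open. So does the design of menus that reveal hidden states of dimension greater than $d$.

\appendix

\section{Proofs for Section~\ref{sec:id}}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Since $\Phi^F_x$ commutes with constants, $V^F=Q^F(\cdot,0)+\Phi^F_x(U)$, and so $Q^F=V^F+\bar r$. Hence
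\[
r+\gamma K(V^F+W)=V^F+\bar r+\gamma KW.
\]
Applying $\Phi_x^G$ gives \eqref{eq:shape}. Taking $W=V^G-V^F$ gives the choice rule. For the converse, $\cB^F0=\Phi^F_x\{u-\Phi_x^F(u)\}=0$. Thus $V^F=0$ and $Q^F=\bar r$, whose differences are $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
Let $C_a:=\{\sum_{j\ne a}t_je_j:t_j>0\}$. Apart from a null set of ties, the agent chooses $a$ exactly when $Z-U\in C_a$. The vectors $(e_j)_{j\ne a}$ have determinant $\pm1$. Integrating once in each $t_j$ gives
\[
\int_{u+C_a}D_a\varphi(x,z)\,dz=\varphi(x,u),
\]
first for smooth $\varphi$ and then by mollification. For bounded $g$, it follows that
\[
E\{\Lambda_a[\varphi](O_t)\,g(\Theta_{t+1})\mid\Theta_t,\text{past}\}=\varphi(S_t)\,Kg(\Theta_t,a).
\]
The conditional mean of $|\Lambda_a[\varphi]|$ is bounded, so we may iterate backward in $t$. This proves \eqref{eq:invert}. Products of test functions determine a measure, so the law of $O$ determines every $\cL_v$.

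Conversely, the law of $O$ on the event that the actions are $a_0,\dots,a_{T-1}$ is obtained by integrating $\prod_t1\{z_t-u_t\in C_{a_t}\}f(z_t\mid x_t)\,dz_t$ against $\cL_{(a_0,\dots,a_{T-2})}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Put $W_t:=(\cB^G)^{T-t}V^F-V^F$. Then $W_T=0$, $\psi_T=EW_0(\Theta_0)$, and $W_t=\Phi^G_x(\bar r+\gamma KW_{t+1})$ by \eqref{eq:shape}. By \ref{A1}, these functions and $\bar r$ are integrable along every imposed action sequence.

\medskip\noindent\textbf{Validity.}
Generate states $\Theta_v$ on the tree of action sequences, drawing each $\Theta_{va}$ independently from $k(\cdot\mid\Theta_v,a)$. Let $S_v=S(\Theta_v)$, and let $H_v$ be the revealed history leading to $v$. Write $t=|v|$. Since $\Phi^G_x$ is convex and monotone, Jensen's inequality and backward induction give $E\{W_t(\Theta_v)\mid H_v\}\ge\underline W_t(H_v)$. Thus $\psi_T\ge\underline\psi$.

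For deterministic $G$, define the hindsight value by $Y_v=0$ at depth $T$ and
\[
Y_v:=\max_a\{c(S_v,a)+\gamma Y_{va}\}.
\]
Jensen's inequality and induction give $W_t(\Theta_v)\le E(Y_v\mid\Theta_v)$. The union bound and induction give $P(Y_v>\tau\mid H_v)\le N_t(H_v,\tau)$ for all $\tau$. Thus $\psi_T\le EY_\varnothing\le\overline\psi$.

\medskip\noindent\textbf{Attainment of $\underline\psi$.}
Let the state be the revealed history, with the transitions given by the laws $\cL_v$, and freeze it from period $T-1$ on. Let the reward be $\bar r(s_t,a)$. To verify \ref{A1}, take $w=1+\max_a|\bar r|$ at frozen states and $w=1+\max_a|\bar r|+\sum_aKw(\cdot,a)$ at earlier states. This function is integrable and satisfies $Kw\le w$, and we discard the null set where it is infinite. By the converse in Lemma~\ref{lem:shape}, the model has the same laws $\cL_v$. By Lemma~\ref{lem:invert}, it has the same law of $O$. Its Bellman recursion is \eqref{eq:lower}.

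\medskip\noindent\textbf{Attainment of $\overline\psi$.}
We use the coupling of \citet{lai}: finitely many real variables $\xi_a$ with survival functions $M_a$ can be coupled so that
\begin{equation}\label{eq:lai}
P(\max_a\xi_a>\tau)=\min\Bigl\{1,\sum_aM_a(\tau)\Bigr\}\quad\text{for all }\tau.
\end{equation}
Here is a measurable construction for two or more variables. Let $\tau_0=\inf\{\tau:\sum_aM_a(\tau)\le1\}$. Choose $b_a\in[M_a(\tau_0),M_a(\tau_0-)]$, by a common convex combination, so that $\sum_ab_a=1$. For a uniform variable $\upsilon$, put $\upsilon_a=\upsilon-\sum_{a'<a}b_{a'}\bmod1$. Define $\xi_a$ by $\{\xi_a>\tau\}=\{\upsilon_a<M_a(\tau)\}$. These events are disjoint for $\tau\ge\tau_0$ and cover the space for $\tau<\tau_0$, which proves \eqref{eq:lai}.

By backward induction we now construct, for each history $h$ at a node $v$, a joint law for the revealed states below $v$ with two properties. Along each path it is the identified conditional law, and $Y_v$ has survival function $N_t(h,\cdot)$. At $t=T-1$ there is nothing to construct. For $t<T-1$ and each $a$, draw the next state from its identified law and the rest of that subtree from the induction hypothesis. For an available action, the survival function of $\xi_a=c(s_t,a)+\gamma Y_{va}$ is the corresponding summand in \eqref{eq:upper}. Couple these variables by \eqref{eq:lai}, and draw each subtree from its conditional law given $\xi_a$. Draw the subtrees of banned actions independently. Both properties then hold at $v$.

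Let the agent's state be the entire tree together with her current node, frozen from period $T-1$ on, and let her reward be $\bar r(S_v,a)$. As before, this model satisfies \ref{A1} and generates the given law of $O$. Its transitions are deterministic, so $W_0=Y_\varnothing$ and $\psi_T=\overline\psi$. Population mixtures of the two extreme models attain all intermediate values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Lemma~\ref{lem:invert} identifies $\rho$, and identifies each $\bar k_a$ up to a $\rho$-null set. By \eqref{eq:shape} and \ref{A3}, $(\cB^G)^jV^F-V^F=W^{(j)}\circ S$, where $W^{(0)}=0$ and
\[
W^{(j+1)}(s)=\Phi_x^G\Bigl\{\Bigl(\bar r(s,a)+\gamma\int W^{(j)}\,d\bar k_a(\cdot\mid s)\Bigr)_{a\in\cA}\Bigr\}.
\]
Since $\rho\bar k_a\ll\rho$, induction shows that each $W^{(j)}$ is identified $\rho$-almost everywhere. By contraction, the iterates converge pointwise to $V^G-V^F=W\circ S$. So $W$ and $\psi=\int W\,d\rho$ are identified.

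Under $G$, the agent maximizes $u_a-z_a+\gamma\int W\,d\bar k_a(\cdot\mid s)$, and the next revealed state is drawn from $\bar k_a$. By induction, the law of every $S_t$ is absolutely continuous with respect to $\rho$. The law of the counterfactual process is therefore identified.

Finally, $r=\bar r+V^F-\gamma KV^F$. Averaging under $\nu$ gives $V^F=g-\nu\bar r+\gamma\nu KV^F$. The same iteration shows that $V^F$, and hence $r$, is an identified function of the revealed state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reveal}]
Case (a) is immediate. In the other cases we show that $S$ is injective. This suffices because a Borel injection between standard Borel spaces has a Borel inverse on its image.

(b) The set of arrays $Q$ with $Q(\theta,1)-Q(\theta,0)=Q(\theta',1)-Q(\theta',0)$ for some $\theta\ne\theta'$ is a finite union of hyperplanes. The rewards whose $Q^F$ lies in this set form its image under the Lipschitz map $Q\mapsto Q-\gamma K\Phi^F_x(Q)$. That image is null.

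(c) The operator $\cB^F$ preserves monotonicity on the non-absorbing states, so $V^F$ is nondecreasing there. Up to a constant, $U=r(\cdot,1)+\gamma KV^F(\cdot,1)$, which is strictly increasing in $\epsilon$.

(d) Drop the superscript $F$ and put $b=(1-\gamma\varrho)^{-1}$. Value iteration shows that $V$ and $Q$ are $b$-Lipschitz in $\epsilon$ and that
\begin{equation}\label{eq:osc}
|Q(x,\epsilon,a)-Q(x',\epsilon,a)|\le2R/(1-\gamma).
\end{equation}
Let $\kappa\le2b$ be the supremum over $x,x'$ of the Lipschitz constant of $V(x,\cdot)-V(x',\cdot)$. The function $KV(x,\cdot,a)-KV(x',\cdot,a')$ is $k^\epsilon$ applied to an average of such differences, so it is $\varrho\kappa$-Lipschitz.

Fix $\epsilon,\tilde\epsilon$ at distance $\delta$. Put $q=Q(x,\epsilon,\cdot)$ and $\Delta=Q(x,\tilde\epsilon,\cdot)-q$, and define $q',\Delta'$ in the same way at $x'$. Then $\|\Delta\|_\infty\le b\delta$ and $\|\Delta-\Delta'\|_\infty\le\gamma\varrho\kappa\delta$. The coordinates of $\nabla\Phi$ are the probabilities of the translated cones $u+C_a$. Hence \eqref{eq:osc} and \eqref{eq:dispersed} give $\|\nabla\Phi(q+t\Delta)-\nabla\Phi(q'+t\Delta')\|_1\le b^{-2}$ for $t\in[0,1]$. Consequently,
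\begin{align*}
&|V(x,\tilde\epsilon)-V(x,\epsilon)-V(x',\tilde\epsilon)+V(x',\epsilon)|\\
&\qquad=\Bigl|\int_0^1\{\nabla\Phi(q+t\Delta)\cdot\Delta-\nabla\Phi(q'+t\Delta')\cdot\Delta'\}\,dt\Bigr|
\le(b^{-1}+\gamma\varrho\kappa)\delta.
\end{align*}
Thus $\kappa\le b^{-1}+\gamma\varrho\kappa$, that is, $\kappa\le1$. Now
\[
U_a(x,\epsilon)-\epsilon_a=r_0(x,a)-r_0(x,0)+\gamma\{KV(x,\epsilon,a)-KV(x,\epsilon,0)\}
\]
is $\gamma\varrho$-Lipschitz in $\epsilon$. Since $\gamma\varrho<1$, the map $U(x,\cdot)$ is injective.
\end{proof}

\section{Proofs for Section~\ref{sec:debias}}

Constants below are uniform over $\cP$. Primes on $\omega$ and $\omega_*$ denote derivatives in $q$, and a superscript $*$ denotes the $L^2$-adjoint.

\begin{lemma}[Regularity of the Lagrangian]\label{lem:reg}
The functional $L_p$ has a unique bounded stationary point, and $\|\eta_p\|_{C^\beta}\lesssim1$. The operators $J_p$ and $J_p^{-1}$ are self-adjoint and uniformly bounded on $L^2$, $L^\infty$ and $C^\beta$. For $p,p'\in\cP$,
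\begin{equation}\label{eq:lip}
\|\eta_p-\eta_{p'}\|_\infty+\|J_p^{-1}-J_{p'}^{-1}\|_{L^\infty\to L^\infty}\lesssim\|p-p'\|_\infty.
\end{equation}
For $\eta$ in a $C^\beta$-ball and $e=\eta-\eta_p$, we have $\|\nabla L_p(\eta)\|_{C^\beta}\lesssim1$ and
\begin{equation}\label{eq:taylor}
\|\nabla L_p(\eta)-J_pe\|_\infty\lesssim\|e\|_\infty^2,\qquad
|L_p(\eta)-\Psi(p)-\tfrac12\ip e{J_pe}|\lesssim\|e\|_\infty^3.
\end{equation}
\end{lemma}

\begin{proof}
The kernels $\bar k_a=p_a/\rho$ are bounded in $C^\beta$, and
\begin{equation}\label{eq:grad}
\nabla_\alpha L_p=\rho\{\bar K\omega(q)-q\},\qquad
\nabla_qL_p=\rho\,\omega_*'(q)-\rho\alpha+\omega'(q)^\top\bar K^*(\rho\alpha).
\end{equation}
The equation $q=\bar K\omega(q)$ is a $\gamma$-contraction for $q^W$ and, given $q^W$, a $\gamma$-contraction for $q^Y$. Its solution is therefore unique, bounded, and Lipschitz in $p$ in the supremum norm. It is bounded in $C^\beta$ because $\bar K$ maps $L^\infty$ into $C^\beta$.

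Call an operator \emph{regular} if it is multiplication by a $C^\beta$ matrix function plus an integral operator whose kernel is $C^\beta$ in each argument, uniformly in the other. Regular operators are closed under sums, products and adjoints. They are bounded on $L^2$, $L^\infty$ and $C^\beta$.

The integral operator $\Gamma:=\bar K\omega'(q_p)$ is regular. It is block triangular, and its two diagonal blocks have $L^\infty$-norm $\gamma$. Thus $\|\Gamma^i\|_{L^\infty\to L^\infty}\lesssim(i+1)\gamma^i$. The kernel of $\Gamma\,\Gamma^i\,\Gamma$ satisfies the same bound in $C^\beta$ in each argument. Summing the Neumann series shows that $(I-\Gamma)^{-1}$ is regular. Hence $M:=\rho(\Gamma-I)$ and its adjoint have regular inverses.

By \eqref{eq:grad}, the unique stationary multiplier is $\alpha_p=-(M^*)^{-1}\{\rho\,\omega_*'(q_p)\}$, which is bounded in $C^\beta$. Let $\Omega$ be multiplication by $\rho\,\omega_*''(q_p)+\sum_j\{\bar K^*(\rho\alpha_p)\}_j\,\omega_j''(q_p)$. Then
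\[
J_p=\begin{pmatrix}\Omega&M^*\\M&0\end{pmatrix},\qquad
J_p^{-1}=\begin{pmatrix}0&M^{-1}\\(M^*)^{-1}&-(M^*)^{-1}\Omega M^{-1}\end{pmatrix},
\]
and both are regular. The multipliers and kernels of $M$ and $M^*$ are Lipschitz in $p$ in the supremum norm. The resolvent identity transfers this property to their inverses, and then to $\alpha_p$ and $\Omega$. This proves \eqref{eq:lip}. The remaining claims follow from \eqref{eq:grad} and pointwise Taylor expansion of the smooth maps $\omega$ and $\omega_*$, using $\nabla L_p(\eta_p)=0$ and $L_p(\eta_p)=\Psi(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eif}]
For every $\alpha$, we have $L_p(q_p,\alpha)=\Psi(p)$ and $\nabla_qL_p(q_p,\alpha)=M^*(\alpha-\alpha_p)$. Expanding in $q$ gives
\[
L_p(q,\alpha)-\Psi(p)=\ip{M^*(\alpha-\alpha_p)}{q-q_p}+O(\|q-q_p\|_2^2),
\]
which proves \eqref{eq:vm}.

Let $p$ be interior. Then $p_t=p+t(p'-p)$ lies in $\cP$ for small $|t|$, and the submodel has the bounded score $dP_{p'}/dP_p-1$. By \eqref{eq:vm} and \eqref{eq:lip}, $\Psi(p_t)=E_{p_t}\ell_{\eta_p}+O(t^2)$. So $\ell_{\eta_p}-\Psi(p)$ is a gradient. The norms of $L^2(P_p)$ and $L^2(P_*)$ are equivalent. A mean-zero function is orthogonal to all these scores exactly when it has mean zero under every $P_{p'}$. The orthogonal complement of the tangent space is therefore $\cN$, and removing the projection onto $\cN$ gives the canonical gradient.
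\end{proof}

\section{Proofs for Section~\ref{sec:est}}

We use standard facts about splines with uniform knots \citep{deboor,schumaker}. The space $\cV_m$ has dimension $O(m^d)$. Its B-splines $b_i$ satisfy $\|b_i\|_{C^d}\lesssim m^d$ and $\|b_i\|_{H^d}^2\lesssim m^d$. For $h\in\cV_m$ and $g\in C^\beta$,
\begin{gather}
\|h\|_\infty\lesssim m^d\max_i|\ip h{b_i}|,\qquad\|h\|_{H^d}\lesssim m^d\|h\|_2,\label{eq:spline1}\\
\|g-\Pi_mg\|_\infty+m^{-d}\|g-\Pi_mg\|_{C^d}\lesssim m^{-\beta}\|g\|_{C^\beta}.\label{eq:spline2}
\end{gather}
The two supremum-norm bounds also hold on $\cS^2$, with $m^{2d}$ in place of $m^d$ in \eqref{eq:spline1}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The density $f$ is bounded below on $[-1,2]^d$. Hence
\begin{equation}\label{eq:mom}
|\Lambda_a[\varphi]|\lesssim\|\varphi\|_{C^d},\qquad
E\{\Lambda_a[\varphi](O_t)^2\mid X_t,\text{past}\}\lesssim\|\varphi\|^2_{H^d}.
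\end{equation}
For $\eta$ in a $C^\beta$-ball, $\ip{g_{\eta,m}}h$ is a finite sum of terms $\Lambda_a[c\,h_j](O_t)$ times a bounded variable, where $\|c\|_{C^d}\lesssim1$. Therefore
\begin{equation}\label{eq:gmom}
|\ip{g_{\eta,m}}h|\lesssim\|h\|_{C^d},\qquad E\ip{g_{\eta,m}}h^2\lesssim\|h\|_{H^d}^2,\qquad h\in\cV_m.
\end{equation}

\medskip\noindent\textbf{First fold.}
By Lemma~\ref{lem:invert}, $E\tilde p_a$ is the projection of $p_a$. By \eqref{eq:mom}, each variable $\Lambda_a[b_i](O_0)\Lambda_0[b_{i'}](O_1)$ has supremum and second moment $O(m_1^{2d})$. Bernstein's inequality, a union bound and \eqref{eq:spline1}--\eqref{eq:spline2} give, with probability at least $1-1/n$,
\[
\|\hat p-p\|_\infty\le2\|\tilde p-p\|_\infty\lesssim m_1^{-\beta}+m_1^{3d}n^{-1/2}\log n\lesssim\delta_1:=n^{-1/8}\log n.
\]
By \eqref{eq:lip}, the same bound holds for $\tilde\eta-\eta_p$ and for $\hat J^{-1}-J_p^{-1}$.

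\medskip\noindent\textbf{Second fold.}
On this event, \eqref{eq:taylor} gives $\|\tilde\eta-\hat J^{-1}\nabla L_p(\tilde\eta)-\eta_p\|_\infty\lesssim\delta_1^2$. Condition on the first fold and repeat the preceding argument with \eqref{eq:gmom}. With probability at least $1-1/n$,
\[
\|\mathbb P_2g_{\tilde\eta,m_2}-\nabla L_p(\tilde\eta)\|_\infty\lesssim m_2^{-\beta}+m_2^{3d/2}n^{-1/2}\log n\lesssim\delta_2:=n^{-1/5}\log n.
\]
Since $\delta_1^2\lesssim\delta_2$ and $\eta_p$ belongs to the ball in Step 2, we obtain $\|\hat\eta-\eta_p\|_\infty\lesssim\delta_2$. By truncation, the exceptional events add $O(1/n)$ to the risk. From now on we condition on the first two folds, outside these events, and study the untruncated estimator.

\medskip\noindent\textbf{Bias.}
Write $D=\nabla L_p(\hat\eta)$, $\Pi=\Pi_m$ and $\Pi^\perp=I-\Pi$. The conditional mean of $\hat\Psi$ is $L_p(\hat\eta)-\frac12\ip{\Pi D}{\hat J^{-1}\Pi D}$. By \eqref{eq:taylor},
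\[
L_p(\hat\eta)-\tfrac12\ip D{\hat J^{-1}D}-\Psi(p)=O(\delta_2^3+\delta_2^2\delta_1)=O(n^{-21/40}\log^3n)=o(n^{-1/2}).
\]
Both $D$ and $\hat J^{-1}D$ are bounded in $C^\beta$, so \eqref{eq:spline2} gives
\[
\ip D{\hat J^{-1}D}-\ip{\Pi D}{\hat J^{-1}\Pi D}
=2\ip{\Pi^\perp D}{\Pi^\perp\hat J^{-1}D}-\ip{\Pi^\perp D}{\hat J^{-1}\Pi^\perp D}=O(m^{-2\beta}).
\]

\medskip\noindent\textbf{Variance.}
The score $\ell_{\hat\eta}$ is bounded, so its average has variance $O(1/n)$. Apply the Hoeffding decomposition to the double sum. Let $\Sigma$ be the covariance operator of $g_{\hat\eta,m}$. By \eqref{eq:gmom} and \eqref{eq:spline1}, it has norm $O(m^{2d})$, and its rank is $O(m^d)$. The degenerate part thus has variance
\[
O\bigl(n^{-2}\operatorname{tr}\{(\Pi\hat J^{-1}\Pi\Sigma)^2\}\bigr)=O(m^{5d}/n^2).
\]
The linear part has variance $O(\|h\|_{H^d}^2/n)$, where
\[
h=\Pi\hat J^{-1}\Pi D=\hat J^{-1}D-\Pi^\perp\hat J^{-1}D-\Pi\hat J^{-1}\Pi^\perp D.
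\]
By \eqref{eq:spline1}--\eqref{eq:spline2},
\begin{equation}\label{eq:h}
\|h\|_{H^d}\lesssim\|\hat J^{-1}D\|_{C^d}+m^{d-\beta}\lesssim1.
\end{equation}
The risk is therefore $O(n^{-1/2}+m^{-2\beta}+m^{5d/2}/n)$. Our choice of $m$ gives the stated rate.

\medskip\noindent\textbf{Efficiency.}
Let $\beta>5d/4$. The bias and the degenerate part are then $o(n^{-1/2})$. The functions $\hat\eta-\eta_p$ and $\hat J^{-1}D$ are bounded in $C^\beta$ and tend to zero uniformly. By interpolation, they tend to zero in $C^d$. So \eqref{eq:h} is $o(1)$, and $\|\ell_{\hat\eta}-\ell_{\eta_p}\|_\infty=o(1)$ by \eqref{eq:mom}. It follows that $\hat\Psi=\mathbb P_3\ell_{\eta_p}+o_P(n^{-1/2})$.

Every $P_p$ is dominated by a fixed multiple of $P_*$, and $\ell_{\eta_p}$ is uniformly bounded. For each $j$, the first-fold variance of $\ell_{\eta_p}-\zeta_j$ is therefore consistent uniformly in $p$. Choose $j_n\to\infty$ so slowly that this holds simultaneously for $j\le j_n$. Replacing $\ell_{\eta_p}$ by $\ell_{\hat\eta}$ changes each empirical standard deviation by $o_P(1)$. Hence the variance of $\ell_{\eta_p}-\hat\zeta$ converges to its infimum over $\cN$, and Pythagoras' theorem gives $\|\hat\zeta-\zeta_p\|_{L^2(P_p)}=o_P(1)$. Since $\hat\zeta$ has mean zero and does not depend on the third fold, $\mathbb P_3(\hat\zeta-\zeta_p)=o_P(n^{-1/2})$. The expansion follows because $n_3/n\to1$. Consistency of the variance estimator follows from the same $L^2$ convergence.
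\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Delta=\Phi^G-\Phi^F$ and $\Xi(u,t)=\Phi^G(t,u_1,\dots,u_d)$. Then $\partial_t\Xi(u,0)=\pi_0^G(u)$ and $\partial_t^2\Xi(u,0)=-\sum_{j=1}^d\partial_j\pi_0^G(u)$. Since $\pi_0^G$ is nonincreasing in each coordinate and is not constant, the second derivative is positive on an open set. We can thus choose disjoint closed cubes $I_1,I_2\subset(0,1)^d$ such that $\partial_t^2\Xi(\cdot,0)$ and $\pi^G_0$ are bounded away from zero on $I_1$, and $\Delta$ is not constant on $I_2$. Fix a smooth $g$ supported in $I_2$ with $\int g=0$ and $c:=\int g\Delta\ne0$.

For a small function $\vartheta$ supported in $I_1$, set
\[
p_0(u,u')=1+\vartheta(u)g(u'),\qquad p_a=1\quad(a\ne0).
\]
Define $\psi_\vartheta$ and $W$ by
\begin{equation}\label{eq:explicit}
(1-\gamma)\psi_\vartheta=\int\{\Xi(u,\gamma c\vartheta(u))-\Phi^F(u)\}\,du,\qquad
W=\Xi(\cdot,\gamma c\vartheta)-\Phi^F+\gamma\psi_\vartheta.
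\end{equation}
Then $\int W=\psi_\vartheta$, and $\int gW=c$ because $\vartheta$ vanishes on $I_2$. The continuation values are thus $\psi_\vartheta+c\vartheta$ for action $0$ and $\psi_\vartheta$ for the other actions. So $W$ solves the Bellman equation, and $\psi_\vartheta$ is the welfare effect.

Take first $\vartheta=\kappa n^{-1/2}b_1$, where $b_1\ge0$ is a smooth bump in $I_1$ and $\kappa$ is small. By \eqref{eq:explicit}, $|\psi_\vartheta-\psi_0|\gtrsim n^{-1/2}$. The $\chi^2$-divergence per observation is $O(\kappa^2/n)$. Le Cam's two-point bound gives the term $n^{-1/2}$.

For the second term we use a mixture over random signs \citep{ingster}. Let $b_0$ be $\partial_1^{\lceil\beta\rceil}$ of a nonzero smooth function with compact support in $(0,1)^d$, and put $b=\partial_1\cdots\partial_db_0$. Define
\[
\vartheta_\sigma(u)=\kappa m^{-\beta}\sum_i\sigma_i\,b(mu-i),\qquad\sigma_i\in\{-1,1\},
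\]
where $i$ ranges over the $\asymp m^d$ grid cells contained in $I_1$. For small $\kappa$, all the resulting laws lie in $\cP$. Expand \eqref{eq:explicit} in $\vartheta_\sigma$. The function $b$ is orthogonal to polynomials of degree at most $\lceil\beta\rceil$, so the linear term is $O(m^{-2\beta-1})$. The remainder is at least a constant times $\int\vartheta_\sigma^2$. Hence, for large $m$,
\begin{equation}\label{eq:gap}
\min_\sigma\psi_{\vartheta_\sigma}-\psi_0\gtrsim m^{-2\beta}.
\end{equation}

Action $0$ is chosen in period $0$ when $U_0<Z_0$ coordinatewise. For $z\in I_1$, this event has probability $\prod_jz_j\gtrsim1$ given $Z_0=z$. Moreover, for every $z$,
\[
\int_{u<z}\vartheta_\sigma(u)\,du=\kappa m^{-\beta-d}\sum_i\sigma_i\,b_0(mz-i).
\]
In period $1$, the integral of $g$ over any choice region is at most $\|g\|_\infty$ times the volume of that region. The likelihood ratio of one trajectory, relative to $\vartheta=0$, is therefore $1+\sum_i\sigma_i\xi_i(O)$. Here $|\xi_i|\lesssim m^{-\beta-d}$, $E\xi_i=0$, and $\xi_i$ vanishes unless $Z_0$ lies in cell $i$. In particular, $E\xi_i^2\lesssim m^{-2\beta-3d}$. For independent uniform sign vectors $\sigma,\sigma'$, the $\chi^2$-divergence of the $n$-sample mixture satisfies
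\[
1+\chi^2=E_{\sigma,\sigma'}\Bigl(1+\sum_i\sigma_i\sigma_i'E\xi_i^2\Bigr)^n
\le\prod_i\cosh(nE\xi_i^2)\le\exp(Cn^2m^{-4\beta-5d}).
\]
Let $m$ be a large constant multiple of $n^{2/(4\beta+5d)}$. Then $\chi^2\le1$, so the total variation distance is at most $1/2$. Le Cam's bound and \eqref{eq:gap} give a risk of order at least $m^{-2\beta}\asymp n^{-4\beta/(4\beta+5d)}$.
\end{proof}

\end{document}
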